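# A SHARP LIMIT ON THE LOCAL CONVERGENCE OF SHORT-MEMORY CONJUGATE GRADIENT ALGORITHMS WITH QUADRATIC TERMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract** Many conjugate gradient parameters are designed to imitate the Newton direction. We determine how much of Newton's local convergence such a formula can guarantee, for strongly convex functions of $n\ge3$ variables with Lipschitz Hessian. Consider all formulas, continuous or not, that have quadratic termination and depend only on the last $n-2$ steps. We construct one function, and starting points tending to its minimizer $x^*$, from which all these formulas generate the same iterates under exact line searches, with $\|x_{k+n}-x^*\|\ge C^{-1}\|x_0-x^*\|\,\|x_k-x^*\|$ for every $k$. Hence none of them can guarantee superlinear convergence, and we show that the bound $n-2$ on the memory is sharp. We then prove the opposite inequality, with another constant, for the conjugate descent (CD) method and for the WYL–CD hybrid of Hamel, Benrabia, Ghiat and Guebbai. It holds without restarts, from every point near $x^*$, if the relative line search error is $O(\|g_k\|)$. Thus the best guarantee in this class is that $n$ steps act like one step of the chord Newton method.

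**Keywords** Unconstrained optimization, conjugate gradient algorithm, chord Newton method, quadratic termination, rate of convergence.

**MSC(2010)** 90C30, 65K05, 49M15, 90C06.

## 1. Introduction

We study the unconstrained problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is smooth and has a nondegenerate minimizer $x^*$. Line search methods generate $x_{k+1}=x_k+\alpha_kd_k$. We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Near $x^*$ the Newton method converges quadratically. If its Hessian is frozen at $x_0$, one obtains the chord method, which satisfies [11]
$$\|x_{k+1}-x^*\|\le C\|x_0-x^*\|\,\|x_k-x^*\|.\tag{1.2}$$

Conjugate gradient methods need no matrix. Their directions are
$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{1.3}$$
We shall use the following parameters (see [9] for the origins of the first four):
$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{CD}=\frac{\|g_{k+1}\|^2}{-d_k^Tg_k},\qquad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},$$
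$$\beta_k^{WYL}=\frac{g_{k+1}^T\big(g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k\big)}{\|g_k\|^2},\qquad \beta_k^{N}=\frac{(y_k-s_k)^Tg_{k+1}}{d_k^Ty_k}.$$

The last one is Perry's parameter [16]. It arises when (1.3) is matched with the Newton direction through the secant equation. Andrei [1] used this matching to choose the weight in a hybrid method. Hamel, Benrabia, Ghiat and Guebbai [9] applied it to the WYL and CD methods. Their parameter is
$$\beta_k^{wylcd}=\operatorname{median}\{\beta_k^{CD},\beta_k^{WYL},\beta_k^N\}.\tag{1.4}$$
They report a convergence that looks quadratic in numerical tests. This raises a general question: how much of Newton's convergence can be obtained by choosing a formula for $\beta_k$?

Earlier results concern particular formulas. Cohen [2] proved $n$-step quadratic convergence for classical methods restarted periodically. Crowder and Wolfe [3] showed by example that the unrestarted method may converge only linearly. Powell [17] proved that on a convex quadratic, with an arbitrary downhill first direction, it either terminates or converges only linearly. These results leave open whether a better formula, or a restart test based on recent steps, can remove the defect. The recent works [4, 10, 12] are mainly concerned with global complexity in terms of the condition number.

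We answer the question for strongly convex functions with bounded, Lipschitz Hessian. Let $\ell$ be the number of distinct eigenvalues of $\nabla^2f(x^*)$, so that generically $\ell=n$.

* **A limit for all formulas.** Let $\ell\ge3$ and let the line searches be exact. There is one function on which every formula with quadratic termination that depends only on the last $\ell-2$ steps satisfies
$$\|x_{k+\ell}-x^*\|\ge C^{-1}\|x_0-x^*\|\,\|x_k-x^*\|\qquad(k\ge0)$$
for a sequence of starting points tending to $x^*$ (Theorem 4.1). This also covers limited memory BFGS with at most $\ell-2$ pairs and scalar initial matrices. For one-step formulas that do not use function values, superlinear convergence can fail on an open set of starting points (Theorem 4.2).

* **The limit is attained.** Let $x_0$ be near $x^*$ and let the relative line search error be $O(\|g_k\|)$. Then, without restarts,
$$\|x_{k+N}-x^*\|\le C\|x_0-x^*\|\,\|x_k-x^*\|\qquad(k\ge0),$$
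where $N=\ell$ for CD, FR and DY, and $N=\min\{n,2\ell\}$ for the hybrid (1.4) (Theorem 4.3). The parameter $\beta^N$ alone admits no such bound (Proposition 5.1).

* **Both hypotheses are needed.** Superlinear convergence becomes possible if the formula may use $n-1$ steps, or if quadratic termination is given up (Proposition 5.2).

So the best root convergence factor that these formulas can guarantee from distance $\delta$ has exact order $\delta^{1/\ell}$.

The idea of entering a quadratic region along a wrong direction comes from [3, 17]. Our new ingredient is a nonterminating run in which any $\ell-1$ consecutive gradients are orthogonal, so that no short record reveals the error. The $2\times2$ matrix in Lemma 3 is a Lax matrix of the kind known for discrete Neumann systems [13, 19]. The upper bound is related in spirit to the analyses of perturbed Lanczos recurrences by Paige [15] and Greenbaum [7]. The hybrid does not preserve the invariants of this Lax matrix, and Lemma 6 provides a Lyapunov function in their place.

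## 2. Conjugate gradient algorithms with finite memory

Fix $n$ and $m\ge1$, and put $k'=\max\{k-m,0\}$. The *record* at step $k$ is the list of the triples $(x_j,f(x_j),g_j)$ for $k'\le j\le k$ and the directions $d_j$ for $k'\le j<k$. A *rule of memory $m$* is any function that assigns a direction $d_k$ to the record. It need not be continuous or invariant. It has no other variable input, such as an iteration counter.

### 2.1. The algorithm

**Step 0.** Choose $x_0$ and $K\ge0$. Put $d_0=-g_0$ and $k=0$.

**Step 1.** If $g_k=0$, stop. All later iterates are then understood to equal $x_k$.

**Step 2.** Find $x_{k+1}=x_k+\alpha_kd_k$ with
$$|g_{k+1}^Td_k|\le\sigma_k|g_k^Td_k|,\qquad \sigma_k=\min\{1/5,\;K\|g_k\|\}.\tag{2.1}$$

**Step 3.** Obtain $d_{k+1}$ from the rule, increase $k$ by one, and return to Step 1.

Condition (2.1) is the strong Wolfe curvature condition with a tolerance that shrinks with the gradient. The case $K=0$ is the exact line search.

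### 2.2. Consistent rules

By *linear CG* we mean the FR method with exact line searches on a strictly convex quadratic [8]. A rule is *consistent* if, with exact line searches, it generates the directions of linear CG whenever linear CG needs all $n$ steps. It has *quadratic termination* if, with exact line searches, it minimizes every strictly convex quadratic on $\mathbb R^n$ in at most $n$ steps.

The formulas of Section 1 and their convex combinations are consistent rules of memory 1. They remain so if Powell's orthogonality test for restarting [18] is added. Limited memory BFGS [14], with $m$ pairs and scalar initial matrices computed from the record, is a consistent rule of memory $m$ once its direction is scaled so that $g_k^Td_k=-\|g_k\|^2$. This scaling does not affect exact line searches.

**Lemma 1.** *A rule of the form (1.3) with quadratic termination is consistent.*

**Proof.** Take a quadratic with Hessian $B$ on which linear CG needs $n$ steps, and mark the linear CG quantities by bars. Put $\mathcal K_j=\operatorname{span}\{g_0,\dots,B^{j-1}g_0\}$. Exact searches give $g_j^Td_j=-\|g_j\|^2$, so the steps are positive. By induction, $x_j\in x_0+\mathcal K_j$ and $g_j,d_j\in\mathcal K_{j+1}\setminus\mathcal K_j$ for $j<n$.

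Let $w\ne0$ be orthogonal to $\mathcal K_{n-1}$, and add $(w^T(x-x_0))^2$ to the quadratic. This changes no value or gradient on $x_0+\mathcal K_{n-1}$, so it does not change the last search line of either method. It does move the minimizer, which lies outside that hyperplane. Both last search lines contain both minimizers, and therefore coincide.

Suppose that the search lines with index $j\ge1$ coincide. This line meets $x_0+\mathcal K_j$ only once, so $x_j=\bar x_j$. The parallel vectors $d_j$ and $\bar d_j$ both equal $-g_j$ modulo $\mathcal K_j$, so they are equal. Thus $\beta_{j-1}d_{j-1}=\bar\beta_{j-1}\bar d_{j-1}\ne0$, and the lines with index $j-1$ coincide. Downward induction finishes the proof. □

**Lemma 2.** *Let $g_0,\dots,g_t\in\mathbb R^n$ be nonzero and mutually orthogonal. Let $x_j$ and $f_j$ satisfy, for some $\alpha_j>0$,*
$$d_j=-\|g_j\|^2\sum_{i\le j}\frac{g_i}{\|g_i\|^2},\qquad x_{j+1}=x_j+\alpha_jd_j,\qquad f_{j+1}=f_j+\tfrac12g_j^Ts_j .$$
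*Then $x_j,f_j,g_j,d_j$ for $j\le t$ are the first points, values, gradients and directions of a run of linear CG that needs $n$ steps.*

**Proof.** Complete the gradients to an orthogonal basis $g_0,\dots,g_{n-1}$, choose the missing $\alpha_j>0$ freely, and put $g_n=0$. Define $B$ by $Bd_j=(g_{j+1}-g_j)/\alpha_j$. We have $d_i^Tg_j=-\|g_i\|^2$ for $j\le i$ and $d_i^Tg_j=0$ for $j>i$. Hence $d_i^TBd_j$ is zero for $i\ne j$ and positive for $i=j$, so $B$ is symmetric positive definite. Take the quadratic with Hessian $B$ that has value $f_0$ and gradient $g_0$ at $x_0$. □

## 3. The conservation and descent properties

Fix a symmetric matrix $A$ with $\ell$ distinct eigenvalues, all in $[\mu,L]\subset(0,\infty)$. Let $\Pi_\lambda$ be its spectral projections, $q(x)=\frac12x^TAx$ and $\|x\|_A^2=x^TAx$. Unless stated otherwise, constants in this section depend only on $\mu$ and $L$.

A *state* is a pair $(g,u)$ with $g\ne0$ and $g^Tu=0$. Put
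$$p=u+\frac{g}{\|g\|^2},\qquad a=p^TAp,\qquad \hat g=g-\frac{Ap}{a},\qquad r=\frac{\|\hat g\|}{\|g\|}.\tag{3.1}$$
Then $g^Tp=1$ and $\hat g^Tp=0$. The vector $\hat g$ is the gradient of $q$ after an exact step, of size $\alpha=1/(a\|g\|^2)$, along $d=-\|g\|^2p$. The next FR direction corresponds to $(\hat g,p)$. The sequence $(g_{k+1},u_{k+1})=(\hat g_k,p_k)$ is the *orbit* of $(g_0,u_0)$. If a gradient vanishes, the orbit is continued by zeros.

With $R=(A-zI)^{-1}$, define
$$U=g^TRg,\quad W=g^TRu,\quad V=u^TARu,\quad D(z)=W+zW^2-UV,\quad \Delta=1+4zD,$$
$$\tau=\|g\|\|u\|,\qquad c=g^TAu+\|g\|^2u^TAu=a\,g^T\hat g,$$
$$J_\lambda^2=\|\Pi_\lambda g\|^2\|\Pi_\lambda u\|^2-(g^T\Pi_\lambda u)^2,\qquad J^2=\sum_\lambda J_\lambda^2 .$$
Put $\|D\|=\max_{|z|=2L}|D(z)|$. In terms of $Z=gu^T$,
$$W=\operatorname{tr}(RZ),\quad UV=\operatorname{tr}(RZARZ^T),\quad \tau=\|Z\|_F,\quad \sqrt2J=\Big\|\sum_\lambda\Pi_\lambda(Z-Z^T)\Pi_\lambda\Big\|_F .$$
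Also $D=-cz^{-2}+O(z^{-3})$ at infinity, so $|c|\le4L^2\|D\|$. Thus $D,c,\tau,J$ depend only on $Z$. They are Lipschitz on bounded sets of matrices of rank at most one, uniformly in $n$. Replacing $(g,u)$ by $(tg,u/t)$ only rescales the orbit.

Call a state *admissible* if $\tau\le2L/\mu$. Since $c\ge\mu\tau^2-L\tau$,
$$\|D\|\le\frac1{16L}\ \Longrightarrow\ |c|\le L\ \Longrightarrow\ \text{the state is admissible}.\tag{3.2}$$
We have $\|g\|^2\|p\|^2=1+\tau^2$ and $\|\hat g\|_{A^{-1}}^2=\|g\|_{A^{-1}}^2-\alpha\|g\|^2$. Hence $\alpha\le1/\mu$ and $r^2\le L/\mu$ for every state. There are also constants $C$ and $\varrho\in(0,\frac12)$ such that admissible states satisfy
$$\alpha\ge C^{-1},\qquad \|\hat g\|_{A^{-1}}\le(1-2\varrho)\|g\|_{A^{-1}}.\tag{3.3}$$

We write $[\phi]$ for the coefficient of $z^{-1}$ in the expansion of $\phi$ at infinity, and choose $\sqrt\Delta$ to equal 1 there.

**Lemma 3.** *The quantities $D,c,J$ have the same values at $(g,u)$ and at $(\hat g,p)$.*

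*Consider an orbit with $\|g_0\|=1$ and $g_0,\dots,g_{j-1}\ne0$, where $j\ge1$. There is a polynomial $Q_j$ of degree $j-1$, with leading coefficient $\pm\alpha_0\cdots\alpha_{j-1}$ and all coefficients bounded in terms of $j,\mu,L$, such that*
$$2|g_0^Tg_j|=\big|[Q_j\sqrt\Delta]\big|.\tag{3.4}$$
*If $\chi$ is a monic polynomial of degree $j$ with $\chi(A)=0$, then*
$$2\|g_j\|^2=\alpha_0\cdots\alpha_{j-1}\big|[\chi Q_j\sqrt\Delta]\big|.\tag{3.5}$$

**Proof.** Put $b=\|g\|^{-2}$ and
$$\Lambda(g,u)=\begin{pmatrix}U&W+\frac1{2z}\\ W+\frac1{2z}&V/z\end{pmatrix},\qquad \det\Lambda=-\frac{\Delta}{4z^2}.$$
From $AR=I+zR$, $g^Tu=0$ and $g^Tp=1$ we obtain
$$g^TRp=W+bU,\qquad \frac{p^TARp}{z}=\frac Vz+2b\Big(W+\frac1{2z}\Big)+b^2U,$$
$$\hat g^TRp=g^TRp-\frac{p^TARp}a,\qquad \hat g^TR\hat g=U-\frac{2z}a\Big(g^TRp+\frac1{2z}\Big)+\frac z{a^2}\,p^TARp .$$
These identities say that
$$\Lambda(\hat g,p)=F\Lambda(g,u)F^T,\qquad F=\begin{pmatrix}1&-z/a\\0&1\end{pmatrix}\begin{pmatrix}1&0\\b&1\end{pmatrix}.$$
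Since $\det F=1$, the function $\Delta$ is conserved, and so are $D$ and $c$. The pair $(\Pi_\lambda g,\Pi_\lambda u)$ is transformed by $F(\lambda)$. Hence the area $J_\lambda$ that it spans is conserved.

Write the first row of $F_{j-1}\cdots F_0$ as $(P_j,zQ_j)$. It is also the first row of the product of the matrices
$$\begin{pmatrix}1&0\\0&\|g_{i+1}\|^2\end{pmatrix}F_i\begin{pmatrix}1&0\\0&\|g_i\|^{-2}\end{pmatrix}=\begin{pmatrix}1-\alpha_iz&-\alpha_iz\\ r_i^2&r_i^2\end{pmatrix}.$$
This gives the degree, the leading coefficient and the bounds for $Q_j$. Moreover, $g_j=P_j(A)g_0+AQ_j(A)u_0$.

Let $Y=2P_jU_0+Q_j(1+2zW_0)$. The upper left entry of $\Lambda(g_j,u_j)$ is
$$U_j=P_j^2U_0+P_jQ_j(1+2zW_0)+zQ_j^2V_0 .$$
Therefore $Y^2=Q_j^2\Delta+4U_0U_j$. Since $U_i=-\|g_i\|^2/z+O(z^{-2})$, taking the square root near infinity gives
$$\pm Y=Q_j\sqrt\Delta\pm\frac{2\|g_j\|^2}{\alpha_0\cdots\alpha_{j-1}}z^{-j-1}+O(z^{-j-2})$$
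for some choice of the two signs. For a polynomial $\phi$ we have $[\phi R]=-\phi(A)$. Hence $[Y]=-2g_0^Tg_j$ and $[\chi Y]=0$, which prove (3.4) and (3.5). □

**Lemma 4.** *If $\|D\|\le1/(16L)$, then the orbit satisfies*
$$\|g_\ell\|\le C(\|D\|+J)\|g_0\|,\qquad \|g_{\min\{n,2\ell\}}\|\le C\|D\|\,\|g_0\|,$$
*where $C$ depends only on $\ell,\mu,L$.*

**Proof.** We may assume that $\|g_0\|=1$ and that the orbit has not terminated earlier. By the maximum principle, $|\Delta-1|\le\frac12$ for $|z|\ge2L$. So the bracket in (3.5) can be computed by integration over $|z|=2L$, where $\sqrt\Delta=1+2zD+O(\|D\|^2)$.

The poles of $D$ are eigenvalues of $A$ and have order at most two. The coefficient of $(z-\lambda)^{-2}$ is $-\lambda J_\lambda^2$. Since $\chi(\lambda)=0$, the residue theorem gives
$$[\chi Q_j\sqrt\Delta]=-2\sum_\lambda\lambda^2J_\lambda^2\chi'(\lambda)Q_j(\lambda)+O(\|D\|^2).$$
For the first estimate, take $\chi$ to be the minimal polynomial. For the second, take its square or the characteristic polynomial, whichever has lower degree. The sum then vanishes, because $J_\lambda=0$ at a simple eigenvalue and $\chi'(\lambda)=0$ at a multiple one. □

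The next lemma produces the runs that no short record can distinguish from linear CG.

**Lemma 5.** *Let $\ell\ge3$. For every sufficiently small $\gamma>0$ there is an infinite orbit of admissible states with $c=0$, $D\ne0$ and $\tau_0\le C\gamma$ such that, for all $k\ge0$,*
$$p_k,\ g_{k+1},\ \dots,\ g_{k+\ell-1}\ \text{ are mutually orthogonal},\tag{3.6}$$
$$C^{-1}\gamma\|g_k\|\le\|g_{k+\ell}\|\le C\gamma\|g_k\|.\tag{3.7}$$
*Here $C$ depends only on $A,\mu,L$.*

**Proof.** Choose unit eigenvectors $e_1,\dots,e_\ell$ for the distinct eigenvalues $\lambda_1,\dots,\lambda_\ell$. Take $g=\sum e_i$ and $u=\sum t_ie_i$ with $\sum t_i=0$. Then $J=0$, so
$$D(z)=\sum_i\frac{\rho_i(t)}{\lambda_i-z},\qquad \rho_i(t)=t_i+O(\|t\|^2),\qquad\sum_i\rho_i(t)=0 .$$
The last equality holds because $D=O(z^{-2})$. Let $\chi$ be the minimal polynomial of $A$. The residues of $1/\chi$ also sum to zero. By the inverse function theorem there is a smooth curve $u(\gamma)$, with $u(0)=0$, along which
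$$D=\gamma/\chi.$$
In particular $c=0$. The orbit never terminates, since $\hat g=0$ would give $D=0$. For small $\gamma$ all its states are admissible, by (3.2).

Now $\sqrt\Delta=1+2\gamma z^{1-\ell}+O(z^{-\ell})$. Applying (3.4) at the $k$-th state gives
$$g_k^Tg_{k+j}=0\quad(1\le j\le\ell-2),\qquad |g_k^Tg_{k+\ell-1}|=\gamma\,\alpha_k\cdots\alpha_{k+\ell-2}\|g_k\|^2 .$$
The vector $g_{k+j}$ is orthogonal to $p_{k+j-1}=p_k+\sum_{0<i<j}g_{k+i}/\|g_{k+i}\|^2$. For $j\le\ell-1$ this yields (3.6). For $j=\ell$ it yields
$$|p_k^Tg_{k+\ell}|=\gamma\,\alpha_{k+1}\cdots\alpha_{k+\ell-1}.$$
Since $\|p_k\|\le C/\|g_k\|$, the lower bound in (3.7) follows from (3.3). The upper bound follows from Lemma 4. □

We turn to the hybrid. Let $\xi$ be the cosine of the angle between $g$ and $\hat g$. On $q$, with an exact line search, formula (1.4) leads from $(g,u)$ to $(\hat g,\omega p)$, where
$$\omega=\operatorname{median}\{1,\ 1-\xi,\ 1-\xi/r\}=1-\theta\xi/r,\qquad\theta=\min\{r,1\}.\tag{3.8}$$
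If $\hat g=0$, put $\omega=1$. A superscript $+$ denotes evaluation at $Z^+=\omega\hat gp^T$.

**Lemma 6.** *Every admissible state satisfies*
$$\|D\|\le C\tau r.\tag{3.9}$$
*There is a function $\Psi$ of $Z$, Lipschitz on bounded sets of matrices of rank at most one, such that $\Psi(0)=0$, $\Psi\ge\|D\|$, and $\Psi^+\le\Psi$ at every admissible state.*

**Proof.** Normalize $\|g\|=1$. Suppose that $e$ is a unit vector, $v\perp e$ and $|z|=2L$. With $\lambda=e^TAe$ we have $(\lambda-z)Re=e-R(A-\lambda I)e$. Hence
$$|e^TRv|\le L^{-2}\|v\|\min_{t\in\mathbb R}\|(A-tI)e\|.$$
By (3.1), $(A-aI)g=-a\hat g-Au$ and $(A-aI)p=-a(\hat g+u)$. Both vectors have norm at most $C(\tau+r)$. Evaluating $D$ at $(g,u)$ gives $\|D\|\le C\tau(\tau+r)$. Evaluating it at $(\hat g,p)$ gives $\|D\|\le Cr(\tau+r)$. Together these prove (3.9).

Write $\tau=\sinh t$, so that $\|p\|=\cosh t$, and put $h=|c|e^t$. If $\hat g=0$, then $Z^+=0$ and the inequality for $\Psi$ will be trivial. Assume $\hat g\ne0$.

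The component of $g$ orthogonal to $p$ has length $\tanh t$, and $\hat g\perp p$. Thus $|\omega-1|\le|\xi|\le\tanh t$, and $\omega>0$. Since $c=ar\xi$, (3.9) gives
$$|\xi|\,\|D\|\le C_1|c|\tanh t.\tag{3.10}$$
At $(\hat g,p)$, both $c$ and $D$ are sums of a term linear in $p$ and a term quadratic in $p$. The quadratic terms are $ar^2$ and a function $S$ with $\|S\|\le Cr^2$. Since $(\omega-1)ar^2=-\theta c$,
$$c^+=\omega(1-\theta)c,\qquad D^+=\omega D+\omega(\omega-1)S .$$
It follows that
$$|c^+|\le(1+\tanh t-\theta)|c|,\qquad \|D^+\|\le\|D\|+C_1|c|\tanh t+C_2\theta|c| .$$
With $E=\|D\|+C_2|c|$ and $C_3=C_1+C_2$, we obtain
$$E^+\le E+C_3|c|\tanh t.\tag{3.11}$$

Next we show that
$$h^+\le h\exp(|\xi|-\tanh t)\le h.\tag{3.12}$$
If $r\ge1$, then $c^+=0$. If $r<1$, we use $\sinh t^+=\omega r\cosh t$ and the convexity of $\sinh$ on $[0,\infty)$:
$$\omega(1-r)=\omega-\frac{\sinh t^+}{\cosh t}\le1+|\xi|-\tanh t+t-t^+\le\exp(|\xi|-\tanh t+t-t^+).$$
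This proves (3.12).

Define
$$\Psi=\max\{E+4C_3h,\ C_4h\},\qquad C_4=2C_1+C_2+5C_3 .$$
If $\|D\|>2C_1|c|$, then (3.10) gives $|\xi|\le\frac12\tanh t$. By (3.12), $h-h^+\ge\frac14|c|\tanh t$, and then (3.11) gives $E^++4C_3h^+\le E+4C_3h$. If $\|D\|\le2C_1|c|$, then (3.11) and (3.12) give $E^++4C_3h^+\le C_4h$. As $h^+\le h$, we have $\Psi^+\le\Psi$ in both cases. The other properties of $\Psi$ follow from its definition. □

## 4. Convergence properties

**Assumption 1.**

H1. *The function $f$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, with $\mu>0$.*

H2. *For all $x,y$, $\|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|$.*

From now on $A=\nabla^2f(x^*)$.

### 4.1. The limit for all consistent rules

**Theorem 4.1.** *Let $A$ be a symmetric positive definite matrix with $\ell\ge3$ distinct eigenvalues. Let $H>0$, $\mu=\lambda_{\min}(A)/2$ and $L=2\lambda_{\max}(A)$. There are a function $f$ satisfying Assumption 1, with $x^*=0$ and $\nabla^2f(0)=A$, and a sequence of nonzero starting points tending to $0$, with the following property.*

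*From each of these points, with exact line searches, all consistent rules of memory $m\le\ell-2$ generate the same iterates, and*
$$\|x_{k+\ell}\|\ge C^{-1}\|x_0\|\,\|x_k\|\qquad\text{for all }k\ge0.\tag{4.1}$$
*The constant $C$ depends only on $A$ and $H$, and the first starting point may have any sufficiently small norm. If (4.1) is weakened to $\liminf_k\|x_k\|^{1/k}>0$, then $f$ can be taken in $C^\infty$.*

**Proof.** *One starting point.* Take the orbit of Lemma 5, put $x_k=A^{-1}g_k$, and scale it so that $\|x_0\|_A=\delta$. Put $\tilde g_k=p_k/\|p_k\|^2$. This is the orthogonal projection of $g_k$ on the line spanned by $p_k$, and $\|\tilde g_0-g_0\|\le\tau_0\|g_0\|$.

Let $\zeta$ be a smooth function that equals 1 near 0 and vanishes on $[1,\infty)$. Set
$$\varphi(x)=(\tilde g_0-g_0)^T(x-x_0)\;\zeta\Big(\frac{\|x-x_0\|_A}{\varrho\delta}\Big).\tag{4.2}$$
Then $\|\nabla^j\varphi\|\le C_j\tau_0\delta^{2-j}$ for every $j$. Choose $\gamma=\gamma_0\delta$, with $\gamma_0$ a small constant. For small $\delta$, the function $f=q+\varphi$ satisfies Assumption 1.

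We have $f(x_0)=q(x_0)$ and $\nabla f(x_0)=\tilde g_0$. By (3.3), $f=q$ near $0$ and near every $x_k$ with $k\ge1$. Each step $s_k$ is a negative multiple of $p_k$, and
$$\nabla f(x_{k+1})^Ts_k=0,\qquad f(x_{k+1})-f(x_k)=\tfrac12g_k^Ts_k=\tfrac12\tilde g_k^Ts_k.\tag{4.3}$$
By strict convexity, the exact search from $x_k$ along $-p_k$ returns $x_{k+1}$.

*All rules follow this orbit.* The first direction is $-\tilde g_0$. We prove by induction that $d_k=-\|g_k\|^2p_k$ for $k\ge1$.

Put $j=\max\{k-m-1,0\}$. Consider the data at $x_j,\dots,x_k$, with the gradient at $x_j$ replaced by $\tilde g_j$ and the direction there by $-\tilde g_j$. This does not alter the record at step $k$: if $j=0$ nothing is changed, and if $j>0$ the point $x_j$ lies outside the record.

Since $k-j\le m+1\le\ell-1$, the vectors $\tilde g_j,g_{j+1},\dots,g_k$ are mutually orthogonal by (3.6). We also have $\tilde g_j/\|\tilde g_j\|^2=p_j$ and (4.3). By Lemma 2, the record occurs in a run of linear CG that needs $n$ steps. A consistent rule must therefore return the linear CG direction, which is $-\|g_k\|^2p_k$. This completes the induction, and (4.1) follows from (3.7).

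*Infinitely many starting points.* We repeat the construction with parameters $(\delta_i,\gamma_i)$, where $\gamma_i=\gamma_0\delta_i$ for $i\ge1$. The function $\varphi_i$ is supported in the shell
$$\mathcal S_i=\{x:(1-\varrho)\delta_i\le\|x\|_A\le(1+\varrho)\delta_i\}.$$
By (3.7), the increasing sequence $-\log\|x_k\|_A$ of the $i$-th run has upper density at most $\ell/\log(1/(C\gamma_i))$ on the positive axis. We take $\delta_i$ so small that this is at most $2^{-i-2}$, and that $\delta_i<\delta_{i-1}/4$ for $i\ge2$.

We also require that $\mathcal S_i$ contain no point of an earlier run. Each such point excludes an interval of values of $-\log\delta_i$ of length less than 2. The excluded set has upper density at most $\frac12$, so arbitrarily small choices of $\delta_i$ remain.

Put $f=q+\sum_i\varphi_i$. The shells are disjoint, and no run meets the shell of another. The sum is $C^2$ at the origin, where its derivatives up to order two vanish. Away from the origin its third derivative is bounded by $H$. So $f$ has all the stated properties.

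For the last assertion, take $\gamma_i=e^{-1/\delta_i}$ instead. All derivatives of the sum then tend to zero at the origin, so $f\in C^\infty$. Inequality (3.7) still gives $\liminf_k\|x_k\|^{1/k}>0$. □

By (4.3), these exact steps satisfy the strong Wolfe conditions for every sufficient decrease parameter at most $\frac12$. Hence no superlinear convergence theorem for these rules can hold under the Wolfe conditions either.

For the usual one-step formulas, the failure is not confined to exceptional starting points.

**Theorem 4.2.** *Let $A,H,\mu,L$ be as in Theorem 4.1, and fix a neighbourhood of $0$. There are a function $f\in C^\infty$ satisfying Assumption 1, with $x^*=0$ and $\nabla^2f(0)=A$, and a nonempty open subset of that neighbourhood, with the following property. From every point of this subset, with exact line searches, every consistent rule of memory 1 that does not use function values has $\inf_k\|g_{k+1}\|/\|g_k\|>0$.*

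**Proof.** Let $\mathcal F(x,y)$ be the value of $c$ at the pair
$$\Big(Ax-\frac{y^TAx}{y^TAy}Ay,\ \frac y{\|y\|^2}\Big).\tag{4.4}$$
If $y=p/\|p\|^2$ comes from a state $(Ax,u)$, this pair is $(\hat g,p)$, and so $\mathcal F(x,y)=c(Ax,u)$. In particular $\mathcal F(x,Ax)=0$.

Let $(g,u(\gamma))$ be the state constructed in Lemma 5. Put $\bar x=A^{-1}g$ and $y_\gamma=p/\|p\|^2$. Then $\mathcal F(\bar x,y_\gamma)=0$. The derivative of $c(g,\cdot)$ at $0$ is $u\mapsto g^TAu$. It is nonzero on $g^\perp$, because $g$ is not an eigenvector. Hence $\nabla_y\mathcal F(\bar x,g)\ne0$.

On a hyperplane through $\bar x$ transversal to this vector, prescribe the values $q(x)+(y_\gamma-g)^T(x-\bar x)$. This is a noncharacteristic Cauchy problem for the equation $\mathcal F(x,\nabla\psi)=0$. The method of characteristics [5, §3.2] gives a solution $\psi_\gamma$ on a fixed ball about $\bar x$. It is smooth in $(x,\gamma)$ for small $\gamma$, with $\psi_0=q$ and $\nabla\psi_\gamma(\bar x)=y_\gamma$.

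Multiply $\psi_\gamma-q$ by a fixed cutoff that equals 1 near $\bar x$ and has small support, and add the product to $q$. This defines $f$, which is strongly convex for small $\gamma$.

For every $x_0$ close to $\bar x$, the first exact step enters an ellipsoid $\{\|x\|_A<\text{const}\}$ on which $f=q$. The state $(g_1,p_0)$ is (4.4) with $x=x_0$ and $y=\nabla f(x_0)$. It has $c=0$ by construction, and $D\ne0$ by continuity. Its orbit stays in the ellipsoid, and $c=0$ implies that $p_k,g_{k+1},g_{k+2}$ are mutually orthogonal for all $k\ge0$.

The induction in Theorem 4.1 now applies with $m=1$, the function values being irrelevant. By (3.2) and (3.9), $r_k\ge\|D\|/C>0$ for $k\ge1$.

Finally, replace $f$ by $\delta^2f(x/\delta)$. A small $\delta$ moves the starting points into the given neighbourhood. The third derivative is $O(\gamma/\delta)$, so Assumption 1 holds if $\gamma$ is small enough. □

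### 4.2. Methods that attain the limit

In this subsection constants may also depend on $H$ and $K$. For CD, FR and DY, let $Z^+=\hat gp^T$ and $\Psi=\|D\|+J$. For the hybrid, let $Z^+$ and $\Psi$ be as in Lemma 6. In all four cases $\Psi^+\le\Psi$ at admissible states.

**Lemma 7.** *Let Assumption 1 hold, and run the algorithm with one of these four parameters. Every $d_k$ is a descent direction, so $p_k=d_k/(g_k^Td_k)$ and $u_k=p_k-g_k/\|g_k\|^2$ define a state. If it is admissible and $g_{k+1}\ne0$, then*
$$\|g_{k+1}-\hat g_k\|\le C\|g_k\|^2,\qquad \|Z_{k+1}-Z_k^+\|_F\le C\varepsilon_k,\tag{4.5}$$
*where $\varepsilon_k=\|g_k\|+\|g_{k-1}\|$ and $g_{-1}=0$.*

**Proof.** Put $\nu_k=-g_k^Td_k/\|g_k\|^2$, $\eta_k=g_{k+1}^Tp_k$ and $\omega_k=\beta_k/\beta_k^{CD}$. Then $|\eta_k|\le\sigma_k$ and
$$\nu_{k+1}=1+\omega_k\eta_k,\qquad \nu_{k+1}p_{k+1}=\frac{g_{k+1}}{\|g_{k+1}\|^2}+\omega_kp_k.\tag{4.6}$$
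In this proof, $r$ and $\xi$ denote the ratio of norms and the cosine formed from $g_k$ and the actual $g_{k+1}$. For CD, FR and DY, $\omega_k$ equals $1$, $\nu_k$ and $1/(1-\eta_k)$ respectively. For the hybrid,
$$\omega_k=\operatorname{median}\{1,\ \nu_k(1-\xi),\ \omega^N\},\qquad \omega^N=\frac{1-\xi/r-s_k^Tg_{k+1}/\|g_{k+1}\|^2}{1-\eta_k}.$$
Starting from $\nu_0=1$, induction gives $|\nu_k-1|\le\frac23$ and $0\le\omega_k\le\frac{10}3$. This proves descent. It also gives $|\nu_k-1|+|\nu_{k+1}-1|\le C\varepsilon_k$.

Let $\bar A$ be the mean of the Hessian over the step. Then
$$s_k=-(1-\eta_k)\frac{p_k}{p_k^T\bar Ap_k},\qquad g_{k+1}=g_k+\bar As_k .$$
Since $\|p_k\|\ge1/\|g_k\|$, we get $\|s_k\|\le C\|g_k\|$, $r\le C$ and $\|\bar A-A\|\le C\|g_k\|$. The first estimate in (4.5) follows.

By (4.6), $Z_{k+1}=\omega_kg_{k+1}p_k^T+O(\varepsilon_k)$. For CD, FR and DY we have $\omega_k=1+O(\varepsilon_k)$, which proves the second estimate.

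For the hybrid, put $\omega^\circ=\operatorname{median}\{1,1-\xi,1-\xi/r\}$. The map
$$v\mapsto v-\frac{(g_k^Tv)\,v}{\|v\|\max\{\|g_k\|,\|v\|\}},\qquad 0\mapsto0,$$
is Lipschitz with an absolute constant. It sends $g_{k+1}$ to $\omega^\circ g_{k+1}$, and it sends $\hat g_k$ to $\omega\hat g_k$ with $\omega$ as in (3.8). So it suffices to prove
$$r|\omega_k-\omega^\circ|\le C\varepsilon_k .$$

The median is 1-Lipschitz in each argument, so we may replace $\nu_k$ by 1. Since $s_k^Tg_{k+1}=\eta_ks_k^Tg_k$, we have $|\omega^N-(1-\xi/r)|\le C'\varepsilon_k/r^2$. There are three cases.

* If $r\ge\frac12$, the claim follows from the Lipschitz property of the median.
* If $r|\xi|\le2C'\varepsilon_k$, it follows because both medians lie between $1$ and $1-\xi$.
* Otherwise $\omega^N-1$ has the sign of $-\xi$ and modulus at least $|\xi|/(2r)\ge|\xi|$. Both medians then equal $1-\xi$. □

**Theorem 4.3.** *Let Assumption 1 hold and let the steps satisfy (2.1). Put $N=\ell$ for the CD, FR and DY methods, and $N=\min\{n,2\ell\}$ for the hybrid (1.4). There are $\delta_0>0$, depending only on $\mu,L,H,K$, and $C$, depending also on $\ell$, such that $\|x_0-x^*\|\le\delta_0$ implies*
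$$\|x_{k+N}-x^*\|\le C\|x_0-x^*\|\,\|x_k-x^*\|\qquad\text{for all }k\ge0.\tag{4.7}$$
*Moreover, $\|x_j-x^*\|\le C\|x_k-x^*\|$ for $j\ge k$. In particular, $N$ may be replaced by $n$.*

**Proof.** Put $\delta=\|x_0-x^*\|$, and recall that $\mu\|x_k-x^*\|\le\|g_k\|\le L\|x_k-x^*\|$. Only indices before termination need to be considered.

*The function $\Psi$ stays small.* We have $Z_0=0$. Suppose that $\Psi(Z_j)\le1/(16L)$ for $j\le k$. These states are admissible by (3.2). If $\delta$ is small, (3.3) and (4.5) give successively
$$\|g_{j+1}\|_{A^{-1}}\le(1-\varrho)\|g_j\|_{A^{-1}}\qquad(j\le k).\tag{4.8}$$
Thus $\sum_{j\le k}\varepsilon_j\le C\delta$. From $\Psi^+\le\Psi$ and (4.5) we get $\Psi(Z_{j+1})\le\Psi(Z_j)+C\varepsilon_j$. Hence
$$\Psi(Z_{k+1})\le C\delta,\tag{4.9}$$
with $C$ independent of $k$. For small $\delta_0$ this closes the induction. So (4.8) and (4.9) hold throughout the run, and (4.8) proves the assertion about $j\ge k$.

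*Comparison with an orbit.* In the variables $g$ and $v=\|g\|^2u=Z^Tg$, one step of an orbit is
$$G(g,v)=\Big(\hat g,\ \frac{\|\hat g\|^2}{\|g\|^2}(g+v)\Big),\qquad \hat g=g-\frac{\|g\|^2A(g+v)}{(g+v)^TA(g+v)},\qquad G(0)=0 .$$
This map is positively homogeneous of degree one. We claim that it is Lipschitz on the admissible cone $\{g\perp v,\ \|v\|\le(2L/\mu)\|g\|\}$.

At a nonzero point $w=(g,v)$ of the cone, both $\|g\|$ and $\|g+v\|$ are at least $\|w\|/C$. So the derivative of $G$ is bounded on a ball about $w$ whose radius is a fixed multiple of $\|w\|$. If $w'$ lies in the cone but outside this ball, then $\|w\|+\|w'\|\le C\|w-w'\|$, and the bound $\|G(w)\|\le C\|w\|$ suffices. This proves the claim.

For the hybrid, (3.8) gives $\|Z^+-\hat gp^T\|_F\le Cr|\xi|\le C|c|$. Hence, for all four methods, (4.5) and (4.9) give $\|Z_{j+1}-\hat g_jp_j^T\|_F\le C\delta$. Therefore
$$\|(g_{j+1},v_{j+1})-G(g_j,v_j)\|\le C\delta\|g_j\|.$$

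Fix $k$, and consider the orbit that starts at $(g_k,u_k)$. It stays in the admissible cone, because $D$ is conserved. After $N$ steps its gradient thus differs from $g_{k+N}$ by at most $C\delta\|g_k\|$. By Lemma 4 and (4.9), that gradient has norm at most $C\delta\|g_k\|$. So $\|g_{k+N}\|\le C\delta\|g_k\|$, which is (4.7). □

For $k=0$, inequality (4.7) is a quadratic estimate: the first $N$ steps act like a Newton step. Every later group of $N$ steps obeys the chord estimate (1.2). Theorem 4.1 shows that no consistent rule of memory at most $\ell-2$ can guarantee more in $\ell$ steps.

## 5. Comparisons with other parameters

We first show that the truncation of $\beta^N$ in (1.4) is essential. With exact line searches, $\beta^N$ equals the Hestenes–Stiefel and Polak–Ribière parameters [6].

**Proposition 5.1.** *Let $A,H,\mu,L$ be as in Theorem 4.1. There is $\rho>0$ with the following property. For every small $\delta>0$ there are a function $f$ satisfying Assumption 1, with $x^*=0$ and $\nabla^2f(0)=A$, and a point with $\|x_0\|_A=\delta$, from which the parameter $\beta^N$ with exact line searches gives $\|g_{k+1}\|\ge\rho\|g_k\|>0$ for all $k\ge2$.*

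**Proof.** Take unit eigenvectors $e_1,e_2,e_3$ for eigenvalues $\lambda_1<\lambda_2<\lambda_3$. Consider the orbit of
$$g_0=e_1+e_2+\epsilon e_3,\qquad u_0=\epsilon(e_1-e_2).$$
It has $\tau_0=O(\epsilon)$ and $c=\epsilon(\lambda_1-\lambda_2)+O(\epsilon^2)$. For $\epsilon=0$ it is a run of linear CG in a plane. Hence, as $\epsilon\to0$, the vector $p_1$ tends to a nonzero $\bar p\in\operatorname{span}\{e_1,e_2\}$, and $g_2=\epsilon w+O(\epsilon^2)$ with
$$e_3^Tw=(1-\lambda_3/\lambda_1)(1-\lambda_3/\lambda_2)\ne0 .$$

Let $\epsilon$ be a small fixed multiple of $\delta$, and construct $f$ by (4.2) after rescaling. The rescaling does not affect $Z$. Since $g_1\perp\tilde g_0$, we have $\beta_0^N=\beta_0^{FR}$, so the method follows the orbit up to $x_2$. Its state there has
$$Z_2=\Big(1-\frac{c}{\|g_2\|^2\,p_1^TAp_1}\Big)g_2p_1^T .$$
The computation of $c^+$ in Lemma 6, with $\theta=1$, gives $c(Z_2)=0$. From then on consecutive gradients are orthogonal, so $\beta^N=\beta^{FR}$ and $D$ is conserved.

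As $\epsilon\to0$, $Z_2$ tends to a nonzero multiple of $w\bar p^T$. For this limit, $U$ has a pole at $\lambda_3$, while $W$ and $V$ are regular there and $V(\lambda_3)<0$. So $D\ne0$ in the limit, and $\|D(Z_2)\|$ is bounded away from zero. Now apply (3.2) and (3.9). □

Finally, neither hypothesis on the rule in Theorem 4.1 can be dropped.

**Proposition 5.2.** *Let $n\ge2$, let Assumption 1 and (2.1) hold, and let $x_0$ be sufficiently close to $x^*$. Each of the following rules gives $\|x_k-x^*\|^{1/k}\to0$.*

(a) *Take $\beta=0$ if the record contains $n-1$ directions and none of them satisfies $d_j=-g_j$. Otherwise take $\beta^{CD}$. This rule has memory $n-1$ and quadratic termination.*

(b) *Take $\beta_k=0$ if $\|g_{k+1}\|\le\|g_k\|^{1+1/(2n)}$. Otherwise take $\beta_k^{CD}$. This rule has memory 1.*

**Proof.** Rule (a) is the CD method restarted at $k=n,2n,\dots$. Theorem 4.3, applied at each restart, gives the classical estimate $\|x_{k+n}-x^*\|\le C\|x_k-x^*\|^2$ at these indices (compare [2]).

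For rule (b), suppose that $d_k=-g_k$ and that $\|g_k\|$ is small. If none of the next $n$ tests caused a restart, we would have
$$\|g_{k+n}\|>\|g_k\|^{(1+1/(2n))^n}\ge\|g_k\|^{\sqrt e}.$$
This contradicts the bound $\|g_{k+n}\|\le C\|g_k\|^2$ from Theorem 4.3. So a restart occurs within $n$ steps, at a gradient of norm at most $(C\|g_k\|)^{1+1/(2n)}$. The gradients in between have norm at most $C\|g_k\|$. Repeating this argument proves the assertion. □

## 6. Conclusion

In dimension $n\ge3$, a conjugate gradient formula can have any two of the following properties, but not all three:

* quadratic termination;
* memory at most $n-2$;
* local superlinear convergence, under exact line searches, for every function satisfying Assumption 1.

Among formulas with the first two properties, and for a Hessian with simple spectrum, the best possible guarantee is that every $n$ steps multiply the error by $O(\|x_0-x^*\|)$. The CD method and the WYL–CD hybrid attain it under the line search (2.1), while the untruncated Newton–secant parameter does not.

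We have not treated line searches with a fixed tolerance in the upper bound. We have also not decided whether the hybrid satisfies (4.7) with $N=\ell$ when the Hessian has multiple eigenvalues.

## References

[1] N. Andrei, *Another hybrid conjugate gradient algorithm for unconstrained optimization*, Numer. Algorithms, 2008, 47, 143–156.

[2] A. I. Cohen, *Rate of convergence of several conjugate gradient algorithms*, SIAM J. Numer. Anal., 1972, 9, 248–259.

[3] H. Crowder and P. Wolfe, *Linear convergence of the conjugate gradient method*, IBM J. Res. Develop., 1972, 16, 431–433.

[4] S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530.

[5] L. C. Evans, *Partial Differential Equations*, 2nd ed., American Mathematical Society, Providence, 2010.

[6] R. Fletcher, *Practical Methods of Optimization*, 2nd ed., Wiley, New York, 1987.

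[7] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 1989, 113, 7–63.

[8] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Natl. Bur. Stand., 1952, 49, 409–436.

[9] N. Hamel, N. Benrabia, M. Ghiat and H. Guebbai, *Developing a new conjugate gradient algorithm with the benefit of some desirable properties of the Newton algorithm for unconstrained optimization*, J. Appl. Anal. Comput., 2024, 14(1), 458–472.

[10] S. Karimi and S. Vavasis, *Nonlinear conjugate gradient for smooth convex functions*, arXiv:2111.11613.

[11] C. T. Kelley, *Iterative Methods for Linear and Nonlinear Equations*, SIAM, Philadelphia, 1995.

[12] I. Kuruzov, I. Dorofeev and A. Gasnikov, *Forgetting matters: when subspace optimization accelerates without the strong convexity parameter*, arXiv:2611.00727.

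[13] J. Moser and A. P. Veselov, *Discrete versions of some classical integrable systems and factorization of matrix polynomials*, Comm. Math. Phys., 1991, 139, 217–243.

[14] J. Nocedal, *Updating quasi-Newton matrices with limited storage*, Math. Comp., 1980, 35, 773–782.

[15] C. C. Paige, *Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem*, Linear Algebra Appl., 1980, 34, 235–258.

[16] A. Perry, *A modified conjugate gradient algorithm*, Oper. Res., 1978, 26, 1073–1078.

[17] M. J. D. Powell, *Some convergence properties of the conjugate gradient method*, Math. Program., 1976, 11, 42–49.

[18] M. J. D. Powell, *Restart procedures for the conjugate gradient method*, Math. Program., 1977, 12, 241–254.

[19] O. Ragnisco, *A discrete Neumann system*, Phys. Lett. A, 1992, 167, 165–171.
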